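# Restoring the Ranks of Overlapping Blocks by Orthogonal Projection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let bounds $k_\beta$ be prescribed for the ranks of a family of submatrices (blocks) $A_\beta$ of a matrix $A$. We call the family *crossing* if, whenever two blocks overlap, one contains all rows of the pair and the other all columns. Quasiseparable, hierarchically semiseparable and butterfly matrices are defined by such families. Suppose that the family is crossing and that $A=A_0+\delta A$, where the unknown $A_0$ has exactly the prescribed ranks. Suppose also that the squares of the ratios $\|\delta A_\beta\|_2/\sigma_{k_\beta}(A_{0,\beta})$, summed over the blocks through any one entry, do not exceed $\rho^2$, with $\rho\le 1/5$. We show that the matrix $\hat A$ obeying the bounds and nearest to $A$ in the Frobenius norm is then unique, and that sweeps of orthogonal projections converge to it with factor $3\rho$. A single sweep of truncations already lands within $6\rho\|A-\hat A\|_F$ of $\hat A$. These constants are independent of the dimensions, the ranks and the amount of overlap. The proof gives a computable sufficient condition for global optimality. For $\rho=2$ the problem is NP-hard. For two overlapping blocks that do not cross, each with at least two rows and columns, uniqueness can fail for arbitrarily small $\rho$.

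## 1. INTRODUCTION

### 1.1. One Rank Condition

A consistent linear system of rank $k$ will in general lose both properties when its data are perturbed by an amount $\varepsilon$. One may then look for the nearest consistent system of rank $k$, or settle for an orthogonal projection of the data on some convenient $k$-dimensional subspace. Van der Sluis and Veltkamp [13] showed that for small $\varepsilon$ the nearest system exists and is itself such a projection. They also showed that all projections which move the data by $O(\varepsilon)$ have the same minimum length solution up to $O(\varepsilon^2)$.

In that setting the nearest matrix is supplied by the theorem of Eckart and Young [4]. We are concerned with what remains true when many overlapping parts of a matrix must have their ranks restored together, so that this theorem no longer applies.

### 1.2. Many Rank Conditions

A *block* is a nonempty set of positions $\beta=I_\beta\times J_\beta$ in an $m\times n$ matrix. Let $\mathcal F$ be a family of distinct blocks, each with an integer $k_\beta$, $0\le k_\beta\le\min(|I_\beta|,|J_\beta|)$. Writing $X_\beta$ for the part of $X$ in $\beta$, we put

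$$
\mathcal S:=\{X:\operatorname{rank}(X_\beta)\le k_\beta\ \text{ for all }\beta\in\mathcal F\},\qquad d:=\min_{X\in\mathcal S}\|A-X\|_F. \tag{1.1}
$$

The minimum exists because $\mathcal S$ is closed and contains $0$. A minimizer will be called a *nearest matrix*. We say that $X$ has *exact ranks* if $\operatorname{rank}(X_\beta)=k_\beta$ for all $\beta$.

We write $\alpha\le\beta$ if $I_\alpha\subseteq I_\beta$ and $J_\alpha\supseteq J_\beta$, so that $\alpha$ is the wider and $\beta$ the taller block. The family is *crossing* if any two blocks with an entry in common are comparable in this order. Its *depth* $h$ is the largest number of blocks through one entry.

An augmented matrix and its coefficient part form a crossing family, and with equal bounds $k$, exact ranks then means a consistent system of rank $k$. The quasiseparable, hierarchically semiseparable (HSS) and butterfly formats are also given by crossing families (cf. Example 3.4).

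### 1.3. The Nearest Matrix Problem

The usual way into $\mathcal S$ is to truncate the singular value decompositions of the blocks one after another. The guarantees known for this have the form $\|A-\tilde A\|_F\le\sqrt h\,d$; cf. Amsel et al. [1] for HSS matrices, and Le et al. [7] and Persson et al. [10] for butterflies. They do not locate a nearest matrix. The difficulty of computing one is noted for HSS matrices in [1, Sec. 1.3], and the quasiseparable problem is mentioned by Epperly, Govindarajan and Chandrasekaran [5]. The exact theory of Dewilde and van der Veen [3] for the quasiseparable case concerns a different distance, the largest spectral norm of a block.

Some local information follows from general principles. Close enough to a smooth point of an algebraic set the nearest point is unique, and under suitable regularity conditions a convex relaxation finds it (Cifuentes et al. [2]). The neighborhood depends on the set, however, and here the set is cut out by a number of interlocking conditions which grows with the matrix. For tensor trains, alternating sweeps are known to converge locally [12], and the orthogonal iteration of Zhou et al. [14] is known to estimate an underlying tensor well. The iteration studied below is the counterpart of the latter for families of blocks. Our question is whether it finds the global minimum of (1.1).

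### 1.4. The Aim of This Paper

We say that $A$ has *noise level* $\rho$ if $A=A_0+\delta A$, where $A_0$ has exact ranks and at least one of the following conditions holds:

$$
\sum_{\beta\ni(i,j)}\|A_{0,\beta}^+\|^2\,\|\delta A_\beta\|^2\le\rho^2\quad\text{for every entry }(i,j), \tag{1.2}
$$

$$
\|A_{0,\beta}^+\|\,\|\delta A\|_F\le\rho\quad\text{for every block }\beta. \tag{1.3}
$$

Here $\|\cdot\|$ is the spectral norm and $^+$ denotes the generalized inverse. Condition (1.3) is the kind of hypothesis made in [13]. Condition (1.2) is local: it compares the noise in a block only with the smallest nonzero singular value of that same block. The blocks may therefore have quite different scales, and $\|\delta A\|_F$ may far exceed all these singular values. For an HSS tree with $L$ levels, (1.2) holds as soon as each ratio is at most $\rho/\sqrt{2L}$.

Our main result, Theorem 5.4, states that for every crossing family and every $A$ of noise level $\rho\le1/5$:

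1. the nearest matrix $\hat A$ is unique and has exact ranks;
2. alternating sweeps of orthogonal projections, which use only $A$ and the $k_\beta$, converge to $\hat A$ with factor $3\rho$ per sweep;
3. successive truncation comes within $6\rho d$ of $\hat A$, and its error is at most $(1+7\rho^2)d$ instead of $\sqrt h\,d$.

Thus under this hypothesis the globally nearest quasiseparable, HSS or butterfly matrix can be computed, and the second order agreement found in [13] holds for all these formats with absolute constants. Behind this is an inequality which needs no assumption on $A$ and gives an *a posteriori* test for global optimality (cf. Theorem 5.1 and Corollary 5.2).

Theorem 5.4 says nothing about matrices whose blocks have no gap at the prescribed ranks, and Sec. 6 shows that its hypotheses cannot be relaxed much. The sum in (1.2) cannot be replaced by a maximum, uniqueness can fail at $\rho=1/2$, and the problem is NP-hard at $\rho=2$. Finally, among families whose blocks have at least two rows and two columns, the crossing ones are exactly those in which local uniqueness holds for all subfamilies and all ranks (cf. Theorem 6.4).

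## 2. INTUITIVE APPROACH FOR THE CASE OF ONE BLOCK

Let the only block be the whole matrix. Take $X$ of rank $k$, and let the columns of $V$ span its row space. Let $\tilde A$ be the orthogonal projection of $A$ on $\operatorname{span}(AV)$, and put $W:=A-\tilde A$. For any competitor $Z$ of rank at most $k$ we have

$$
\|A-Z\|_F^2=\|W\|_F^2+\|Z-\tilde A\|_F^2-2\operatorname{Re}\operatorname{tr}(W^HZ).
$$

So $Z$ can improve on $\tilde A$ only by having a component along $W$. Now the columns of $W$ are orthogonal to those of $\tilde A$, and its rows are orthogonal to those of $X$. To acquire such a component, $Z$ must therefore move its columns away from $\tilde A$ and also its rows away from $X$. This suggests a bound by a product,

$$
|\operatorname{tr}(W^HZ)|\le\|W\|\,\|X^+\|\;\|Z-\tilde A\|_F\,\|Z-X\|_F. \tag{2.1}
$$

We shall see that (2.1) holds however far away $Z$ is. Every $Z$ that is at least as good as $\tilde A$ then satisfies $\|Z-\tilde A\|_F\le2\|W\|\|X^+\|\,\|Z-X\|_F$. If the factor is less than 1, the projection has moved us toward every global minimizer.

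With many blocks we add one such inequality for each block. An entry of the matrix would seem to be counted $h$ times in both of the last two factors. In a crossing family, however, the first of them can be replaced by mutually orthogonal pieces of $Z-\tilde A$. Only the second feels the overlap, and the Cauchy–Schwarz inequality then produces the sum of squares in (1.2).

## 3. SOME DEFINITIONS AND PROPERTIES

### 3.1. Notation

Matrices are complex; the real case is the same. We put $\langle Y,Z\rangle:=\operatorname{tr}(Y^HZ)$. The column space of $Z$ is $\operatorname{span}(Z)$, and its row space is $\operatorname{span}(Z^H)$. All projectors are orthogonal, and $P\le P'$ means inclusion of their ranges.

For an index set $K$, let $\mathbb C^K$ be the coordinate subspace and $D_K$ the projector on it. We regard a block as a full size matrix, $Z_\beta:=D_{I_\beta}ZD_{J_\beta}$. If $Z_\beta$ has rank $k_\beta\ge1$, then $\|Z_\beta^+\|=1/\sigma_{k_\beta}(Z_\beta)$, and if $Z_\beta=0$, then $Z_\beta^+=0$. Assertions about $\sigma_{k_\beta}$ or about angles are void when $k_\beta=0$. We put

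$$
\tau_\beta(A):=\Big(\sum_{i>k_\beta}\sigma_i(A_\beta)^2\Big)^{1/2}.
$$

By [4] this is the distance from $A$ to the matrices satisfying the single condition for $\beta$.

### 3.2. Crossing Families

Until Sec. 6.2 the family $\mathcal F$ is assumed to be crossing. A *chain* is a totally ordered set of blocks. The *children* of $\beta$ are the maximal elements of $\{\alpha:\alpha<\beta\}$. For nonnegative numbers $t=(t_\beta)$ we define

$$
[t]:=\max_{\text{chains }\mathcal C}\Big(\sum_{\beta\in\mathcal C}t_\beta^2\Big)^{1/2}.
$$

**PROPERTY 3.1.** A nonempty set of blocks has an entry in common iff it is a chain.

Indeed, all members of a chain contain the rows of its least member and the columns of its greatest. The converse is the definition of crossing.

**PROPERTY 3.2.** The children of $\beta$ have disjoint row sets, and each $\alpha<\beta$ satisfies $\alpha\le\alpha'$ for exactly one child $\alpha'$.

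This holds because all blocks below $\beta$ contain the columns $J_\beta$, so that two of them which share a row are comparable.

**PROPERTY 3.3.** $\sum_\beta t_\beta^2\|Z_\beta\|_F^2\le[t]^2\|Z\|_F^2$.

This follows from Property 3.1 on collecting the coefficient of each $|z_{ij}|^2$.

**EXAMPLE 3.4.** The following families are crossing.

(a) *Quasiseparable matrices.* The blocks $\{1,\dots,t\}\times\{t+1,\dots,n\}$ form a chain. Their transposes form a second chain, which does not meet the first. Here $h=n-1$.

(b) *HSS matrices.* Let $K$ run through the index sets at the nonroot nodes of a partition tree with $L$ levels, and take the blocks $K\times K^c$ and $K^c\times K$. Any two such sets $K,K'$ are nested or disjoint. If two blocks of the same kind meet, then $K,K'$ are nested. If $K\times K^c$ meets $K'^c\times K'$, then $K,K'$ are disjoint. In both cases the blocks are comparable, and $h\le2L$.

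(c) *Butterfly matrices.* Take partition trees with levels $0,\dots,L$ for the rows and for the columns, and all blocks $K\times K'$ whose two levels add up to $L$. If two such blocks meet, their row sets are nested one way and their column sets the other way. Here $h\le L+1$.

### 3.3. Angles

Let $\mathcal V,\mathcal V'$ be subspaces of equal dimension $k$, with orthonormal bases $V,V'$ and projectors $R,R'$. By $\angle(\mathcal V,\mathcal V')$ we mean their largest principal angle.

**PROPERTY 3.5.** $\sin\angle(\mathcal V,\mathcal V')=\|(I-R)R'\|=\|R-R'\|$ and $\cos\angle(\mathcal V,\mathcal V')=\sigma_k(V^HV')$. In particular the sines obey the triangle inequality.

**PROPERTY 3.6.** $\|(I-R)R'\|_F=\|R(I-R')\|_F$.

The first property is standard. In the second, both sides have square $k-\operatorname{tr}(RR')$. This is the identity on which the pseudoinverse bound in [13, Theorem 3.14] rests, and it will be equally essential here.

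## 4. ENFORCING THE RANKS BY ORTHOGONAL PROJECTION

### 4.1. Definition and First Results

For each block let a *test space* $\mathcal V_\beta\subseteq\mathbb C^{J_\beta}$ of dimension $k_\beta$ be given, with orthonormal basis $V_\beta$. A *left sweep* starts from $A$ and visits every block once, taking $\alpha$ before $\beta$ whenever $\alpha<\beta$. Let $C_\beta$ be the contents of $\beta$ when it is visited. The sweep replaces $C_\beta$ by its orthogonal projection on the *output space*

$$
\mathcal U_\beta:=\operatorname{span}(C_\beta V_\beta)\subseteq\mathbb C^{I_\beta}.
$$

If $U_\beta$ is an orthonormal basis of $\mathcal U_\beta$, the part removed is $W_\beta:=C_\beta-U_\beta U_\beta^HC_\beta$, and the result of the sweep is

$$
\tilde A=A-\sum_\beta W_\beta .
$$

In the *truncation sweep*, $V_\beta$ is chosen during the visit and consists of $k_\beta$ leading right singular vectors of $C_\beta$. Each block is then replaced by a nearest matrix of rank at most $k_\beta$.

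A *right sweep* is a left sweep applied to $A^H$ and the transposed family, with the result transposed back. It visits the blocks from tall to wide, has test spaces in $\mathbb C^{I_\beta}$, and has output spaces in $\mathbb C^{J_\beta}$. Everything proved for left sweeps holds for right sweeps by transposition.

Let $P_\beta:=D_{I_\beta}-U_\beta U_\beta^H$. Let $P_\beta^-$ be the sum of the $P_\alpha$ over the children $\alpha$ of $\beta$, and put $\Delta_\beta:=P_\beta-P_\beta^-$.

**LEMMA 4.1.** *For every left sweep the following hold.*

(a) *$P_\beta^-$ and $\Delta_\beta$ are projectors, $P_\beta=\sum_{\alpha\le\beta}\Delta_\alpha$, and*

$$
C_\beta=(I-P_\beta^-)A_\beta,\qquad W_\beta=\Delta_\beta A_\beta,\qquad W_\beta V_\beta=0 .
$$

(b) *The maps $Z\mapsto\Delta_\beta Z_\beta$ are projectors in $\mathbb C^{m\times n}$ with mutually orthogonal ranges. Consequently $\Delta_\beta\tilde A_\beta=0$, and for every $Z$*

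$$
\sum_\beta\|\Delta_\beta Z_\beta\|_F^2\le\|Z\|_F^2. \tag{4.1}
$$

(c) *$\operatorname{span}(\tilde A_\beta)\subseteq\mathcal U_\beta$, so that $\tilde A\in\mathcal S$. Moreover $D_{I_\alpha}\mathcal U_\beta\subseteq\mathcal U_\alpha$ for $\alpha\le\beta$.*

*Proof.* Assume (a) for the blocks visited before $\beta$. By Property 3.2, $P_\beta^-$ is a projector and equals $\sum_{\alpha<\beta}\Delta_\alpha$. The blocks already visited which meet $\beta$ are exactly the $\alpha<\beta$, and for these $(W_\alpha)_\beta=\Delta_\alpha A_\beta$. This gives the formula for $C_\beta$. Hence $\mathcal U_\beta$ is orthogonal to the range of $P_\beta^-$, which means that $P_\beta^-\le P_\beta$. So $\Delta_\beta$ is a projector, $W_\beta=P_\beta C_\beta=\Delta_\beta A_\beta$, and $W_\beta V_\beta=P_\beta C_\beta V_\beta=0$.

Each map in (b) is a projector, since $\Delta_\beta Z_\beta=\Delta_\beta ZD_{J_\beta}$. Disjoint blocks obviously give orthogonal ranges. If $\alpha<\beta$, then $\Delta_\alpha\le P_\beta^-$, so that $\Delta_\beta\Delta_\alpha=0$. By (a), $\tilde A$ is the projection of $A$ on the orthogonal complement of all these ranges. This proves (b).

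Finally, $P_\beta\tilde A_\beta=\sum_{\alpha\le\beta}\Delta_\alpha\tilde A_\alpha D_{J_\beta}=0$. If $u\in\mathcal U_\beta$ and $\alpha\le\beta$, then $P_\alpha u=0$ because $P_\alpha\le P_\beta$, and thus $D_{I_\alpha}u\in\mathcal U_\alpha$. ■

The next theorem extends the bounds of [1] and [7] to all crossing families. The argument is the familiar one for tensor trains [9].

**THEOREM 4.2.** *For the truncation sweep, $d^2\le\|A-\tilde A\|_F^2\le\sum_\beta\tau_\beta(A)^2\le h\,d^2$.*

*Proof.* The $W_\beta$ are mutually orthogonal. The singular values of $C_\beta=(I-P_\beta^-)A_\beta$ do not exceed those of $A_\beta$, so $\|W_\beta\|_F\le\tau_\beta(A)$. For a nearest matrix $\hat A$ we have $\tau_\beta(A)\le\|(A-\hat A)_\beta\|_F$, and Property 3.3 with $t_\beta=1$ gives the last inequality. ■

We need two further facts about general sweeps.

**LEMMA 4.3.** *Let the row space of each $Z_\beta$ lie in a $k_\beta$-dimensional space $\mathcal V_\beta'$ with $\angle(\mathcal V_\beta,\mathcal V_\beta')\le\phi$. Then*

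$$
\cos\phi\,\|W_\beta\|\le\|\Delta_\beta(A-Z)_\beta\|,\qquad \cos\phi\,\|A-\tilde A\|_F\le\|A-Z\|_F .
$$

*Proof.* Let $R,R'$ be the projectors on $\mathcal V_\beta,\mathcal V_\beta'$. A row vector $w=y^HW_\beta$ satisfies $wR=0$. Hence $\|wR'\|\le\sin\phi\,\|w\|$, and so $\|w(I-R')\|\ge\cos\phi\,\|w\|$. On the other hand,

$$
W_\beta(I-R')=\Delta_\beta(A-Z)_\beta(I-R').
$$

This proves the first inequality, both in the spectral and in the Frobenius norm. The second follows on squaring the Frobenius version, summing, and using (4.1). ■

**LEMMA 4.4.** *If the test spaces of a left sweep are the output spaces of a right sweep, then $\tilde A_\beta V_\beta=U_\beta U_\beta^HA_\beta V_\beta$.*

*Proof.* By Lemma 4.1(a),

$$
\tilde A_\beta=U_\beta U_\beta^HA_\beta-\sum_{\gamma>\beta}(W_\gamma)_\beta .
$$

For $\gamma>\beta$, Lemma 4.1(c) applied to the right sweep gives $D_{J_\gamma}\mathcal V_\beta\subseteq\mathcal V_\gamma$. Since $W_\gamma V_\gamma=0$, we get $(W_\gamma)_\beta V_\beta=D_{I_\beta}W_\gamma D_{J_\gamma}V_\beta=0$. ■

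### 4.2. Perturbation Results

Let $A=A_0+\delta A$ have noise level $\rho$. Write $A_{0,\beta}=U_\beta^0\Sigma_\beta V_\beta^{0H}$ for the reduced singular value decomposition, $\mathcal U_\beta^0$ and $\mathcal V_\beta^0$ for the column and row spaces, and $\sigma_\beta:=\sigma_{k_\beta}(A_{0,\beta})$. For any left sweep put

$$
e_\beta:=\|A_{0,\beta}^+\|\,\|\Delta_\beta\,\delta A_\beta\| .
$$

Then

$$
[e]\le\rho,\qquad\|\delta A_\beta\|\le\rho\,\sigma_\beta. \tag{4.2}
$$

The first inequality follows from Property 3.1 under (1.2), and from (4.1) under (1.3). The second is immediate in both cases.

The following lemma shows that the errors in the output spaces accumulate only along chains, and only in squares.

**LEMMA 4.5.** *Let $0\le\phi,\psi<\pi/2$ and $\rho\le\cos\phi\sin\psi$, and let $\beta$ be a block.*

(a) *If $\angle(\mathcal V_\alpha,\mathcal V_\alpha^0)\le\phi$ for all $\alpha<\beta$, then $\|P_\beta^-U_\beta^0\|\le\sin\psi$.*

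(b) *If this holds for $\alpha=\beta$ too, then $\dim\mathcal U_\beta=k_\beta$, $\angle(\mathcal U_\beta,\mathcal U_\beta^0)\le\psi$, and*

$$
\sigma_{k_\beta}(U_\beta^HA_\beta V_\beta)\ge(\cos\phi\cos\psi-\rho)\,\sigma_\beta. \tag{4.3}
$$

*Proof.* Let $t_\beta^2$ be the largest sum of the $e_\alpha^2$ over a chain of blocks $\alpha\le\beta$. Let $t_\beta^-$ be the largest $t_\alpha$ among the children of $\beta$, or $0$ if there are none. Then $t_\beta^2=(t_\beta^-)^2+e_\beta^2\le\rho^2$. We show by induction that the hypothesis of (b) implies

$$
\cos\phi\,\|P_\beta u\|\le t_\beta\|u\|\qquad(u\in\mathcal U_\beta^0). \tag{4.4}
$$

This is trivial if $k_\beta=0$, so let $k_\beta\ge1$ and $u\in\mathcal U_\beta^0$.

For a child $\alpha$ we have $D_{I_\alpha}A_{0,\beta}=A_{0,\alpha}D_{J_\beta}$, and hence $D_{I_\alpha}u\in\mathcal U_\alpha^0$. The children have disjoint row sets, so (4.4) for the children yields

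$$
\cos^2\phi\,\|P_\beta^-u\|^2=\cos^2\phi\sum_\alpha\|P_\alpha D_{I_\alpha}u\|^2\le(t_\beta^-)^2\|u\|^2. \tag{4.5}
$$

Only the blocks $\alpha<\beta$ have been used so far, and (a) follows.

Next, $\Delta_\beta A_\beta V_\beta=0$ may be written as

$$
\Delta_\beta U_\beta^0\,\Sigma_\beta\,(V_\beta^{0H}V_\beta)=-\Delta_\beta\,\delta A_\beta V_\beta .
$$

By Property 3.5 this gives $\cos\phi\,\|\Delta_\beta U_\beta^0\|\le e_\beta$. Since $\|P_\beta u\|^2=\|P_\beta^-u\|^2+\|\Delta_\beta u\|^2$, we obtain (4.4) from (4.5).

Thus $\|P_\beta U_\beta^0\|\le\sin\psi<1$, so no nonzero vector of $\mathcal U_\beta^0$ is orthogonal to $\mathcal U_\beta$. Therefore $\mathcal U_\beta$ has the full dimension $k_\beta$, and the angle is at most $\psi$. Lastly,

$$
U_\beta^HA_\beta V_\beta=(U_\beta^HU_\beta^0)\,\Sigma_\beta\,(V_\beta^{0H}V_\beta)+U_\beta^H\delta A_\beta V_\beta,
$$

and (4.3) follows from Property 3.5 and (4.2). ■

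For $\rho\le1/5$ we define an angle $\vartheta\in[0,\pi/2)$ by

$$
\sin\vartheta=\tfrac32\rho,\qquad\text{so that}\qquad\cos^2\vartheta\ge0.91,\quad\cos\vartheta>0.95. \tag{4.6}
$$

Lemma 4.5 then applies with $\phi=\psi=\vartheta$.

**LEMMA 4.6.** *If $\rho\le1/5$, then in the truncation sweep $\dim\mathcal U_\beta=k_\beta$, $\angle(\mathcal V_\beta,\mathcal V_\beta^0)\le\vartheta$ and $\angle(\mathcal U_\beta,\mathcal U_\beta^0)\le\vartheta$ for all $\beta$.*

*Proof.* Assume the bound on the test spaces for all $\alpha<\beta$. By Lemma 4.5(a) and (4.2),

$$
\sigma_{k_\beta}(C_\beta)\ge\sigma_{k_\beta}\big((I-P_\beta^-)A_{0,\beta}\big)-\rho\sigma_\beta\ge(\cos\vartheta-\rho)\sigma_\beta\ge\tfrac34\sigma_\beta .
$$

Let $R^0$ be the projector on $\mathcal V_\beta^0$. Then $\|C_\beta(I-R^0)\|\le\|\delta A_\beta\|\le\rho\sigma_\beta$. As $V_\beta$ consists of leading right singular vectors of $C_\beta$,

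$$
\|V_\beta^H(I-R^0)\|\le\frac{\|C_\beta(I-R^0)\|}{\sigma_{k_\beta}(C_\beta)}\le\tfrac43\rho\le\sin\vartheta .
$$

By induction the bound on the test spaces holds for all blocks. The other assertions follow from Lemma 4.5(b). ■

## 5. NEAREST MATRICES WITH GIVEN BLOCK RANKS

### 5.1. A Test for the Global Minimum

In this subsection $A$ is arbitrary.

**THEOREM 5.1.** *Let $\mathcal F$ be crossing and let $X$ have exact ranks. Let $\tilde A$ be the result of the left sweep whose test spaces are the row spaces of the $X_\beta$. Put $r_\beta:=\|W_\beta\|\,\|X_\beta^+\|$ and $r:=[(r_\beta)]$. Then for every $Z\in\mathcal S$,*

$$
\|A-Z\|_F^2\ \ge\ \|A-\tilde A\|_F^2+\|Z-\tilde A\|_F^2-2r\,\|Z-\tilde A\|_F\,\|Z-X\|_F. \tag{5.1}
$$

*Proof.* Fix $\beta$. Let $R:=X_\beta^+X_\beta$ be the projector on the test space. Choose a projector $R'$ of rank $k_\beta$ with $Z_\beta R'=Z_\beta$. Since $W_\beta R=0$, Property 3.6 gives

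$$
\|W_\beta R'\|_F\le\|W_\beta\|\,\|(I-R)R'\|_F=\|W_\beta\|\,\|R(I-R')\|_F .
$$

Now $R(I-R')=X_\beta^+(X-Z)_\beta(I-R')$, and therefore

$$
\|W_\beta R'\|_F\le r_\beta\,\|(Z-X)_\beta(I-R')\|_F .
$$

By Lemma 4.1 we have $W_\beta=\Delta_\beta W_\beta$ and $\Delta_\beta(Z-\tilde A)_\beta=\Delta_\beta Z_\beta$, and the latter matrix is unchanged by right multiplication with $R'$. Hence

$$
\begin{aligned}
|\langle W_\beta,Z-\tilde A\rangle|&=|\langle W_\beta R',\,\Delta_\beta(Z-\tilde A)_\beta\rangle|\\
&\le r_\beta\,\|(Z-X)_\beta(I-R')\|_F\;\|\Delta_\beta(Z-\tilde A)_\beta\|_F .
\end{aligned}\tag{5.2}
$$

We sum over $\beta$ and apply the Cauchy–Schwarz inequality, Property 3.3 and (4.1):

$$
\begin{aligned}
|\langle A-\tilde A,Z-\tilde A\rangle|&\le\Big(\sum_\beta r_\beta^2\|(Z-X)_\beta\|_F^2\Big)^{1/2}\Big(\sum_\beta\|\Delta_\beta(Z-\tilde A)_\beta\|_F^2\Big)^{1/2}\\
&\le r\,\|Z-X\|_F\,\|Z-\tilde A\|_F .
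\end{aligned}
$$

Expanding $\|(A-\tilde A)-(Z-\tilde A)\|_F^2$ now gives (5.1). ■

**COROLLARY 5.2.** *In the situation of Theorem 5.1, every nearest matrix $\hat A$ satisfies*

$$
\|\hat A-\tilde A\|_F\le2r\,\|\hat A-X\|_F. \tag{5.3}
$$

*If $r<\frac12$, then*

$$
\|\hat A-\tilde A\|_F\le\frac{2r}{1-2r}\,\|\tilde A-X\|_F. \tag{5.4}
$$

*In particular, if $r<\frac12$ and $\tilde A=X$, then $X$ is the unique nearest matrix.*

*Proof.* Take $Z=\hat A$ in (5.1) and use $\|A-\hat A\|_F\le\|A-\tilde A\|_F$. This gives (5.3), and (5.4) follows by the triangle inequality. ■

**REMARK 5.3.** The right-hand side of (5.4) can be computed from $X$ and the sweep, and it encloses all global minimizers.

When $\tilde A=X$, the last factor in (5.2) is at most $\|(Z-X)_\beta R'\|_F$, so that the whole bound is at most $\frac12r_\beta\|(Z-X)_\beta\|_F^2$. Hence $X$ is also the unique nearest matrix if the sum of the $r_\beta$ along every chain is less than 1. For a single block this is the Eckart–Young condition $\sigma_{k+1}<\sigma_k$. For deep families it is the condition on the squares that matters.

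### 5.2. Results for Nearest Matrices

We define a sequence $X^{(0)},X^{(1)},\dots$ in $\mathcal S$ as follows. The matrix $X^{(0)}$ is the result of the truncation sweep. After that, right and left sweeps alternate. Each starts afresh from $A$ and takes the output spaces of its predecessor as test spaces.

The first sweep requires one singular value decomposition per block. If $k\ge1$ bounds all the $k_\beta$, every later sweep requires $O(khmn)$ arithmetic operations and square roots, since $\sum_\beta|I_\beta||J_\beta|\le hmn$.

**THEOREM 5.4.** *Let $\mathcal F$ be crossing, and let $A$ have noise level $\rho\le1/5$. Then the sequence $X^{(p)}$ is well defined, and the following hold.*

(a) *There is exactly one nearest matrix $\hat A$, and for all $Z\in\mathcal S$*

$$
\|A-Z\|_F^2\ge d^2+(1-3\rho)\,\|Z-\hat A\|_F^2. \tag{5.5}
$$

(b) *$\hat A$ has exact ranks, and $\|\hat A_\beta^+\|\le\frac32\|A_{0,\beta}^+\|$. The column and row spaces of $\hat A_\beta$ make angles at most $\arcsin(\frac32\rho)$ with those of $A_{0,\beta}$.*

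(c) *$\|A-X^{(0)}\|_F\le(1+7\rho^2)\,d$ and $\|X^{(0)}-\hat A\|_F\le6\rho\,d$.*

(d) *$\|X^{(p)}-\hat A\|_F\le2(3\rho)^p\,d$ for all $p\ge1$.*

*Proof.* By Lemma 4.6 and repeated use of Lemma 4.5(b), the test and output spaces of all sweeps have dimension $k_\beta$ and lie within the angle $\vartheta$ of the corresponding spaces of $A_0$. In particular the sequence is well defined.

Let $p\ge1$. By Lemma 4.4, (4.3) and (4.6),

$$
\sigma_{k_\beta}(X_\beta^{(p)})\ge(\cos^2\vartheta-\rho)\,\sigma_\beta\ge0.71\,\sigma_\beta. \tag{5.6}
$$

So $X^{(p)}$ has exact ranks. By Lemma 4.1(c), the output spaces of sweep $p$ are then precisely the row spaces of the $X_\beta^{(p)}$ for odd $p$, and their column spaces for even $p$. Thus Theorem 5.1, or its transpose, applies with $X=X^{(p)}$ and $\tilde A=X^{(p+1)}$.

For that sweep, Lemma 4.3 with $Z=A_0$ gives $\cos\vartheta\,\|W_\beta\|\le\|\Delta_\beta\,\delta A_\beta\|$. Together with (5.6) and (4.2) this yields

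$$
r_\beta\le\frac{e_\beta}{0.95\cdot0.71}\le\tfrac32e_\beta,\qquad r\le\tfrac32\rho .
$$

By (5.3), any nearest matrix $\hat A$ therefore satisfies

$$
\|X^{(p+1)}-\hat A\|_F\le3\rho\,\|X^{(p)}-\hat A\|_F\qquad(p\ge1). \tag{5.7}
$$

Since $3\rho<1$, the sequence converges to $\hat A$, and so there is only one nearest matrix. Letting $p\to\infty$ in (5.1) gives (5.5).

The bound (5.6) passes to the limit, so $\hat A$ has exact ranks and the stated bound on $\|\hat A_\beta^+\|$ holds. Because the ranks do not drop in the limit, the row and column spaces converge as well. This proves (b).

Now consider any left sweep whose test spaces lie within an angle $\chi<\pi/2$ of the row spaces of the $\hat A_\beta$, or any right sweep with the corresponding property. Lemma 4.3 with $Z=\hat A$, followed by (5.5) with $1-3\rho\ge0.4$, gives

$$
\|A-\tilde A\|_F\le\frac d{\cos\chi},\qquad\|\tilde A-\hat A\|_F\le1.6\,d\tan\chi. \tag{5.8}
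$$

For the truncation sweep, Lemma 4.6, part (b) and Property 3.5 allow us to take $\sin\chi=3\rho\le0.6$. Then $\tan\chi\le3.75\rho$ and $1/\cos\chi\le1+7\rho^2$, which proves (c).

Finally, the columns of $X_\beta^{(0)}$ lie in the test spaces of the next sweep. The transpose of Lemma 4.3 with $\phi=0$ gives $\|A-X^{(1)}\|_F\le\|A-X^{(0)}\|_F\le d/\cos\chi$. By (5.5) we again have $\|X^{(1)}-\hat A\|_F\le6\rho d$, and (d) follows from (5.7). ■

**REMARK 5.5.** Put $\varepsilon:=\|\delta A\|_F$ and $\mu:=\max_\beta\|A_{0,\beta}^+\|$. Since $d\le\varepsilon$, we have for $\mu\varepsilon\le1/5$

$$
\|X^{(0)}-\hat A\|_F\le6\mu\,\varepsilon^2 ,
$$

however many blocks overlap. For an augmented matrix and its coefficient part, (b) gives back the existence of a nearest consistent pair [13, Theorem 5.4], with $1/5$ in place of $1/2$.

**REMARK 5.6.** The hypothesis can sometimes be verified from $A$ alone. Let $\sigma>0$ be the least of the $\sigma_{k_\beta}(A_\beta)$ with $k_\beta\ge1$, and suppose that $\|A-X^{(0)}\|_F\le\sigma/6$. Then $A_0:=X^{(0)}$ has exact ranks and satisfies (1.3) with $\rho=1/5$. By Theorem 4.2 this is the case whenever $\sum_\beta\tau_\beta(A)^2\le\sigma^2/36$.

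Singular value decompositions are not needed for second order accuracy. Rather poor test spaces will do, provided that one more sweep is made.

**COROLLARY 5.7.** *Let $\mathcal F$ be crossing, let $0\le\phi<\pi/2$, and let $A$ have noise level $\rho\le\frac15\cos\phi$. Make a left sweep with any test spaces satisfying $\angle(\mathcal V_\beta,\mathcal V_\beta^0)\le\phi$, and then a right sweep whose test spaces are the output spaces of the first. The result $\tilde A$ satisfies*

$$
\|\tilde A-\hat A\|_F\le\frac{5\rho\,d}{\cos\phi}.
$$

*Proof.* Apply Lemma 4.5(b) with $\sin\psi=\rho/\cos\phi$. By Theorem 5.4(b), the output spaces of the first sweep lie within an angle $\chi$ of the column spaces of the $\hat A_\beta$, where $\sin\chi=\frac52\rho/\cos\phi\le\frac12$. Then $\tan\chi\le2.9\rho/\cos\phi$, and (5.8) applies to the second sweep. ■

If the $\mathcal V_\beta$ are coordinate subspaces, the first sweep projects every block on $k_\beta$ of its own columns, as a pivoted QR factorization does. For a single block the second sweep leaves the row space unchanged. The corollary then expresses the second order agreement of null spaces observed in [13, Remark 4.10].

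## 6. THE NEED FOR THE HYPOTHESES

### 6.1. The Noise Level

**EXAMPLE 6.1.** Take one block with $k=1$, $A_0=\operatorname{diag}(1,0)$ and $A=\operatorname{diag}(\frac12,\frac12)$. Then (1.2) holds with $\rho=\frac12$, and the nearest matrix is not unique. So the constant $1/5$ cannot be raised to $1/2$.

**EXAMPLE 6.2.** Number the rows $0,\dots,h$ and the columns $1,\dots,h+1$. Take the chain of blocks

$$
\{0,\dots,t\}\times\{t,\dots,h+1\},\qquad t=1,\dots,h,
$$

all with rank bound 1. Let $A_0$ have a single nonzero entry 1 in position $(0,h+1)$. Let $\delta A$ have the entry $\eta\in(0,1)$ in the positions $(t,t)$, $1\le t\le h$, and zeros elsewhere.

Each block of $A$ has the two nonzero singular values $1$ and $\eta$, and (1.2) holds with $\rho=\eta\sqrt h$. Every sweep of our sequence returns $A_0$, at distance $\rho$ from $A$. But $\delta A$ also belongs to $\mathcal S$, and its distance from $A$ is 1.

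For $\rho>1$ the sweeps therefore miss the nearest matrix, although the ratio $\eta=\rho/\sqrt h$ in each block may be as small as we please. Thus the sum of squares in (1.2) cannot be replaced by a maximum, or by a sum of higher powers, if the threshold is to be independent of $h$.

A little further on, the problem itself becomes intractable.

**THEOREM 6.3.** *It is NP-hard to compute $d^2$ with an error less than $\frac12$, even if $\mathcal F$ is crossing of depth at most 3, all $k_\beta$ equal 1, and $A$ is an identity matrix of noise level 2.*

*Proof.* Computing the independence number of a graph of maximum degree 3 is NP-hard [6]. Replacing every edge by a path of three edges raises this number by the number of original edges [11]. Let $G$ be the new graph, $n$ its number of vertices, and $a$ its independence number. The graph $G$ has no cycle shorter than 9. Color its edges with $1,2,3$ so that adjacent edges differ, treating first the edges at the original vertices and then the middle edges.

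A *descent* from an edge $e$ is a sequence of edges, beginning with $e$, in which consecutive edges share a vertex and the colors strictly decrease. An *ascent* is defined likewise. Let $I_e$ be the set of vertices on descents from $e$, and $J_e$ the set on ascents from $e$. We take the blocks $I_e\times J_e$ in an $n\times n$ matrix.

A descent and an ascent from $e$ have only the edge $e$ in common, and contain at most three edges together. If both reached a vertex outside $e$, there would be a cycle of length at most 3. Hence $I_e\cap J_e$ consists of the two ends of $e$, and in particular the blocks are distinct.

Suppose that the blocks of $e$ and $f\ne e$ meet. Then $e$ is joined to $f$ by a sequence of edges whose colors first fall and then rise, and by another whose colors first rise and then fall. These sequences involve at most six edges, which therefore form a tree. The path from $e$ to $f$ in this tree is a subsequence of both. Its colors thus have neither an interior maximum nor an interior minimum, and so are strictly monotone. If they increase, then $I_e\subseteq I_f$ and $J_e\supseteq J_f$, and if they decrease the inclusions are reversed. So the family is crossing. Blocks that meet have different colors, and hence $h\le3$.

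Let $A=I$. We claim that $d^2=n-a$. The diagonal matrix with ones on a largest independent set belongs to $\mathcal S$, so $d^2\le n-a$. Conversely, let $X\in\mathcal S$, $y_p:=|x_{pp}|$ and $s:=\sum_py_p$. For each edge $pq$ we have $x_{pq}x_{qp}=x_{pp}x_{qq}$, and thus $|x_{pq}|^2+|x_{qp}|^2\ge2y_py_q$. The theorem of Motzkin and Straus [8] states that $\sum_py_p^2+2\sum_{pq}y_py_q\ge s^2/a$ for nonnegative $y_p$, the second sum being over the edges. Therefore

$$
\|I-X\|_F^2\ge\sum_p(1-y_p)^2+2\sum_{pq}y_py_q\ge n-2s+\frac{s^2}a\ge n-a .
$$

It remains to check the noise level. Let all entries of $A_0$ equal 4. Then $A_0$ has exact ranks, $\sigma_\beta\ge8$ and $\|\delta A_\beta\|\le\sigma_\beta+1$. The sum in (1.2) is at most $3(9/8)^2<4$. ■

### 6.2. The Crossing Property

We now let $\mathcal F$ be arbitrary.

**THEOREM 6.4.** *Let every block of $\mathcal F$ have at least two rows and two columns. Then the following statements are equivalent, where (2), (3) and (4) are required for every nonempty subfamily of $\mathcal F$ and every choice of rank bounds.*

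(1) *$\mathcal F$ is crossing.*

(2) *Truncating the blocks once each, in a suitable order, takes every matrix into $\mathcal S$.*

(3) *There is a constant $C$ such that $d\le C\max_\beta\tau_\beta(A)$ for all $A$.*

(4) *Every matrix with exact ranks has a neighborhood in which the nearest matrix is unique.*

*Proof.* Subfamilies of a crossing family are crossing. Hence (1) implies (2) by Lemma 4.1(c), and (4) by Theorem 5.4.

Assume (2), and put $\tau:=\max_\beta\tau_\beta(A)$. Each $\tau_\beta$, being a distance to a set, is 1-Lipschitz. A truncation therefore moves the matrix by at most $\tau$ plus the sum of the earlier moves. With $N$ blocks we get $d\le(2^N-1)\tau$, which is (3).

It remains to show that (3) and (4) both fail for a subfamily of two incomparable blocks $\alpha,\beta$ with a common entry $(i_1,j_1)$. Our matrices $A$ will vanish outside a small submatrix. Setting the other rows and columns of $X$ to zero raises no rank, so the nearest matrices vanish there too.

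Suppose first that one of the blocks, say $\beta$, has both a row $i_2$ and a column $j_2$ which the other lacks. Take $k_\alpha=0$ and $k_\beta=1$. On the rows $i_1,i_2$ and columns $j_1,j_2$ let

$$
A=\begin{pmatrix}0&t\\ t&1\end{pmatrix},\qquad t>0 .
$$

The conditions on $X$ are $x_{11}=0$ and $x_{12}x_{21}=0$. Thus $d=t$, and there are two nearest matrices, whereas $\tau\le t^2$. For $t=0$ the matrix has exact ranks. So (3) and (4) fail.

In the remaining case we have $I_\beta\subseteq I_\alpha$ or $J_\beta\subseteq J_\alpha$, and also $I_\alpha\subseteq I_\beta$ or $J_\alpha\subseteq J_\beta$. Since the blocks are incomparable, they must have the same rows or the same columns. By transposition we may assume the same rows, and then neither column set contains the other. Choose two of the rows, and one column from each of $J_\alpha\setminus J_\beta$, $J_\alpha\cap J_\beta$ and $J_\beta\setminus J_\alpha$. Take $k_\alpha=k_\beta=1$ and

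$$
A=\begin{pmatrix}1&\sqrt2\,t&1\\ t&0&-t\end{pmatrix},\qquad t>0 .
$$

A matrix of this shape belongs to $\mathcal S$ iff its middle column vanishes or its rank is at most 1. The rows of $A$ are orthogonal, so both alternatives are at distance $\sqrt2\,t$. Again there are two nearest matrices, $\tau\le\sqrt2\,t^2$, and the matrix for $t=0$ has exact ranks. ■

**REMARK 6.5.** In both examples of the proof, each rank can be restored separately at a cost of order $\varepsilon=t^2$, while restoring the two together costs order $\sqrt\varepsilon$. This loss is a property of the set $\mathcal S$, and no choice of procedure can avoid it.
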